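\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,algorithm,algorithmic}
\allowdisplaybreaks[1]
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{notations}{Notations}
\newtheorem{remark}{Remark}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\Pre}{\mathrm{Pre}}
\newcommand{\pri}{\mathrm{pri}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Acc}{\mathit{Acc}}
\newcommand{\Zero}{\mathit{Zero}}

\title{Complete Bounded Synthesis for Finite Stochastic Discrete Event Systems and Stochastic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bounded synthesis replaces a linear temporal logic specification by a safety condition: no run of a universal co-B\"uchi automaton may visit its marked states more than $K$ times. On a stochastic system, the specification can hold almost surely while this condition has probability zero for every $K$. We make the method complete for finite, fully observed stochastic games, which include stochastic discrete event systems. First, we write the counter with a fixed number of digits in a base that grows with the time $t$. The resulting safety condition implies the specification and is independent of the game. As the base is scaled up, its value converges to the optimal satisfaction probability. For automata with $n$ states, $n$ digits are sufficient and, in the worst case, necessary. Two suffice without an adversary. The exact growth threshold for completeness over all automata is $\log t$ in turn-based games and $t^{1-o(1)}$ in concurrent games. Next, for turn-based games, we show that the discounted return of the ordinary $K$-counter yields the optimal satisfaction probability when $K$ and the discount factor approach their limits together along an explicit schedule. Finally, again for turn-based games, we obtain an exactly optimal finite-state supervisor for every sufficiently large $K$. This method uses only counter automata and can be run from a simulator.
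\end{abstract}

\section{Introduction}

Supervisory control restricts the events of a discrete event system so that its behavior meets a specification \cite{RW}. For a stochastic discrete event system (SDES) \cite{LW} and a formula of linear temporal logic (LTL), the natural goal is to maximize the probability of the formula. If some disturbances have no probabilistic model and are treated as an adversary, the problem becomes a stochastic game.

Without randomness, LTL synthesis has a particularly simple solution, called \emph{bounded synthesis} \cite{KV,SF,FJR}. One translates the formula into a universal co-B\"uchi automaton and allows each run at most $K$ visits to the marked states. A subset construction with counters turns this requirement into a safety game. The method is sound for every $K$, and it is complete: a realizable formula is realized for some $K$.

Oura, Ushio, and Sakakibara \cite{OUS} brought bounded synthesis to SDESs. They compute, and learn from samples, a permissive supervisor that is optimal for the $K$-bounded condition. They regard $K$ as a trade-off between size and conservativeness. Other learning methods use limit-deterministic B\"uchi automata for Markov decision processes \cite{H19}, and parity conditions for stochastic games \cite{H20,BWZP}. Safra's construction can be avoided in games \cite{HP,EKS}, but a parity or Rabin condition then remains to be solved.

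However, increasing $K$ does not remove the conservativeness. A fair coin shows heads infinitely often almost surely, and yet its blocks of tails are almost surely unbounded. This obstacle is familiar from finitary objectives \cite{CHH}. For uncontrolled Markov chains, growing timeouts overcome it in monitoring \cite{GPS} and testing \cite{EG}, starting from a deterministic Streett or Rabin condition. For games, Martin's proof of determinacy \cite{Martin} gives safety conditions of nearly optimal value, but they depend on the game and are not explicit. To our knowledge, no complete form of bounded synthesis was known for stochastic games.

In this paper, we give one. It rests on three ideas.
\begin{enumerate}
\item The counter of a run counts down in a base that grows with time, in the manner of a Goodstein sequence \cite{Goodstein}. It tolerates longer and longer spells of bad luck, but never infinitely many visits.
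\item The ordinary $K$-counter already separates bad luck from true violations by their time scales. In a turn-based game, a violation exhausts it in time polynomial in $K$, whereas bad luck takes much longer.
\item A supervisor can exploit randomness by predicting outcomes. It may assume that it is sometimes right many times in a row, and a small automaton expresses this assumption.
\end{enumerate}

Our contributions concern finite, fully observed games and automata with $n$ states.
\begin{enumerate}
\item Counters with $n$ digits in base $Kg(t)$ are sound. They are complete in the limit $K\to\infty$ for all automata and all turn-based games if and only if $g(t)=\Omega(\log t)$, and for all concurrent games if and only if $g(t)\ge t^{1-o(1)}$. With $n-1$ digits, no base works in general. For SDESs, the right number of digits is two (Theorems \ref{thm:complete}--\ref{thm:growth}).
\item In turn-based games, the return of \cite{OUS} with discount factor $1-K^{-\log K}$ determines the optimal LTL satisfaction probability as $K\to\infty$ (Theorem \ref{thm:discount}).
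\item In turn-based games, this discounted problem and one non-stochastic safety game yield an exactly optimal finite-state supervisor, once $K$ exceeds a threshold that depends on the game and the automaton (Theorem \ref{thm:exact}). With a simulator, the supervisor is learned almost surely after finitely many samples.
\end{enumerate}
Deterministic parity automata occur only in the proofs. These proofs build on the pumping argument of \cite{KV}, the lexicographic counters of \cite{BJW}, and the fixed point approximations of \cite{dAM}.

Section \ref{sec:pre} fixes the model and recalls known results. Section \ref{sec:counter} defines the counters. Sections \ref{sec:complete} and \ref{sec:lower} prove completeness and the matching lower bounds. Section \ref{sec:two} treats exact synthesis and learning, and Section \ref{sec:ex} works out an example.

\section{Preliminaries}
\label{sec:pre}

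\begin{notations}
We write $\mathbb N=\{1,2,\ldots\}$ and $\mathbb N_0=\mathbb N\cup\{0\}$. Logarithms are natural unless a base is shown. Vectors of digits are ordered lexicographically, with the first digit most significant. Real vectors are ordered pointwise. The letters $C$ and $c$ denote positive constants that may depend on the game, the automaton, and the growth function, but not on $K$ or the discount factor.
\end{notations}

\subsection{Stochastic Discrete Event Systems and Games}

A \emph{game} is a tuple $G=(S,\Xi,U,P,s^I,L)$ with a finite state set $S$, an initial state $s^I$, and a labeling $L:S\to\Sigma$ into a finite alphabet. At a state $s$, the supervisor chooses a control pattern $\xi\in\Xi(s)$ and the environment simultaneously chooses $u\in U(s)$. Both sets are finite and nonempty. The next state is $s'$ with probability $P(s'|s,\xi,u)$. Both players observe all past states and moves, and both may randomize.

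A general game is called \emph{concurrent}. It is \emph{turn-based} if, at every state, $\Xi(s)$ or $U(s)$ is a singleton. It is an \emph{SDES} if every $U(s)$ is a singleton. The model of \cite{OUS} is of this form, with $P$ obtained by summing over the enabled events.

A play $s_0s_1\ldots$ produces the word $L(s_0)L(s_1)\ldots$. For a Borel set $\Omega$ of words, let
\[
\Val(\Omega)=\sup_{SV}\inf_{\pi}\Pr\nolimits_{SV,\pi}(\Omega),
\]
where $SV$ and $\pi$ range over the strategies of the supervisor and the environment. A supervisor that attains the supremum is \emph{optimal}.

\subsection{Linear Temporal Logic and Automata}

A \emph{universal co-B\"uchi automaton} (cBA) is a tuple $B=(X,\Sigma,\delta,x^I,\Acc)$ with $\delta:X\times\Sigma\to2^X$ and a set $\Acc\subseteq X$ of marked states. Throughout, $n=|X|$. A \emph{run} on a word $w_0w_1\ldots$ is a finite or infinite sequence with $x_0=x^I$ and $x_{t+1}\in\delta(x_t,w_t)$. A \emph{visit} is a time $t\ge1$ with $x_t\in\Acc$.

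The language $\LL(B)$ consists of the words on which no run has infinitely many visits. The language $\LL_K(B)$ consists of those on which no run has more than $K$ visits. Every LTL formula, and every $\omega$-regular language, is recognized by a cBA, so we work with $B$ from now on.

We will often use the cBA $B_r$ for $\mathbf{GF}r$. It has an initial state $\mathit{idle}$, which loops on every letter, and a marked state $\mathit{gap}$. On a letter without $r$, both states have a transition to $\mathit{gap}$. There are no other transitions.

\begin{prop}[Piterman \cite{Pit}]
\label{prop:pit}
For every cBA $B$ there is a complete deterministic automaton with a finite state set $\Theta$ and priorities $\pri:\Theta\to\{1,\ldots,2n\}$ whose run $\theta_0\theta_1\ldots$ on any word $w$ satisfies the following.
\begin{enumerate}
\item $w\in\LL(B)$ if and only if the least priority occurring infinitely often is even.
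\item If an odd priority occurs $2m+1$ times in an interval $[t,t']$ that contains no smaller priority, then some run of $B$ on $w$ has at least $m$ visits by time $t'$.
\end{enumerate}
\end{prop}

Part 1) is \cite[Thm.~3.10]{Pit} for $B$ read as a B\"uchi automaton, with the priorities increased by one. Part 2) follows from Claims 3.8 and 3.9 there. They attach to successive occurrences nonempty sets of states reached by runs, such that every state of one set is reached from the preceding set along a path through $\Acc$. Concatenate $2m$ such paths backwards, and count only every second path so that no visit is counted twice.

\subsection{Product Parity Games}

The product game has the states $Z=S\times\Theta$. In a step from $(s,\theta)$, the second component reads $L(s)$. The priority of $(s,\theta)$ is that of $\theta$. Let $v\in[0,1]^Z$ be the value of the condition that the least recurring priority is even. At the initial state $z_0$, we have $v(z_0)=\Val(\LL(B))$.

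For $y\in[0,1]^Z$, let $\Pre(y)(z)$ be the value of the matrix game with entries $\sum_{z'}P(z'|z,\xi,u)y(z')$. Put
\[
f_{2n}(y_1,\ldots,y_{2n})(z)=\Pre(y_{\pri(z)})(z).
\]
For $j=2n,\ldots,1$ and $a=(y_1,\ldots,y_{j-1})$, let $f_{j-1}(a)$ be the least fixed point of $f_j(a,\cdot)$ if $j$ is odd, and the greatest one if $j$ is even.

\begin{prop}
\label{prop:parity}
In every finite parity game, the following hold.
\begin{enumerate}
\item $v=f_0$, and the value of the environment for the complementary condition is $1-v$ \cite{dAM}.
\item If the game is turn-based, each player has a deterministic memoryless strategy that is optimal from every state \cite{CJH04}.
\end{enumerate}
\end{prop}

\section{Counters in a Growing Base}
\label{sec:counter}

\begin{definition}[Growing-base counter]
Let $d\in\mathbb N$, let $b:\mathbb N_0\to\mathbb N$ be nondecreasing, and put $D_t=\{0,\ldots,b(t)-1\}^d$. Every run of $B$ carries a counter, which is initially the largest element of $D_0$. At a visit at time $t$, the counter is replaced by its predecessor in $D_t$. That is, its last nonzero digit is lowered by one and all later digits are set to $b(t)-1$. If the counter is already zero, the run \emph{overflows}. We denote by $\LL_{d,b}(B)$ the set of words on which no run overflows.
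\end{definition}

For a constant base, $\LL_{d,b}(B)=\LL_{b^d-1}(B)$. Thus the growth of the base is the only change to bounded synthesis.

\begin{prop}[Soundness]
\label{prop:sound}
$\LL_{d,b}(B)$ is a safety language contained in $\LL(B)$. It is recognized by a time-varying deterministic automaton with at most $(b(t)^d+1)^n$ safe states at time $t$.
\end{prop}
\begin{IEEEproof}
An overflow is witnessed by a finite prefix. Each visit decreases the counter in the well-order $\mathbb N_0^d$, so a run with infinitely many visits overflows. At time $t$ all counters lie in $D_t$, and the predecessor map of $D_t$ is monotone. Hence it suffices to store, for each $x\in X$, the least counter of a run ending in $x$, or the fact that there is no such run.
\end{IEEEproof}

The next lemma is our tool for excluding overflows.

\begin{lemma}
\label{lem:dom}
Let a finite run have the visits $t_1<\cdots<t_m$, and let $t_0=0$. If there are vectors $\kappa(t_0)>\cdots>\kappa(t_m)$ with $\kappa(t_j)\in D_{t_j}$, then the run does not overflow.
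\end{lemma}
\begin{IEEEproof}
We show that the counter after $j$ visits is at least $\kappa(t_j)$. This is clear for $j=0$. Just before the next visit, the counter is an element of $D_{t_{j+1}}$ greater than $\kappa(t_{j+1})$. So its predecessor exists and is at least $\kappa(t_{j+1})$.
\end{IEEEproof}

\begin{remark}
No finite safety automaton can replace these counters. If a deterministic safety automaton with $m$ states accepts only words satisfying $\mathbf{GF}r$, then by pumping it rejects every word with $m$ consecutive letters without $r$. When a fair coin decides $r$, its language has probability zero.
\end{remark}

\section{Completeness of Bounded Synthesis}
\label{sec:complete}

We first show that the supervisor loses little by rationing the odd priorities. We then convert the rations into counters for the runs of $B$. Lemmas \ref{lem:rate} and \ref{lem:budget} hold for any finite parity game with priorities in $\{1,\ldots,2n\}$.

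\subsection{Uniform Convergence of the Fixed Points}

\begin{lemma}
\label{lem:rate}
There is a function $\varepsilon(k)=Ck^{-c}$ such that, for every odd $j$, every parameter $a$, and every $k\ge1$, the $k$-th iterate of $f_j(a,\cdot)$ from $0$ is within $\varepsilon(k)$ of $f_{j-1}(a)$ in the maximum norm. In a turn-based game, we can take $\varepsilon(k)=Ce^{-ck}$.
\end{lemma}
\begin{IEEEproof}
The map $f_{2n}$ is monotone and nonexpansive in the maximum norm, jointly in all arguments. Both properties pass from $f_j$ to $f_{j-1}$, because the extreme fixed points are the limits of the iterates from $0$ and from $1$. Each $f_j$ is first-order definable over the reals, and hence semialgebraic. In a turn-based game, each coordinate of $\Pre$ is a maximum or a minimum of linear forms. Then the definitions use only linear inequalities, and quantifier elimination shows that each $f_j$ is piecewise affine.

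Fix an odd $j$. On the compact semialgebraic set of pairs $(a,y)$ with $y\le f_{j-1}(a)$, consider the continuous functions
\[
E=\|f_{j-1}(a)-y\|_1,\qquad H=\|f_j(a,y)-y\|_1 .
\]
If $H=0$, then $y$ is a fixed point below the least one, so $E=0$. For continuous semialgebraic functions on a compact semialgebraic set, the \L ojasiewicz inequality \cite[Cor.~2.6.7]{BCR} turns this inclusion of zero sets into a bound $E^m\le C_1H$, with constants $m\in\mathbb N$ and $C_1>1$. In the turn-based case, the image of $(E,H)$ is a finite union of compact convex polygons. Checking their vertices gives the bound with $m=1$.

The iterates from $0$ increase and stay below $f_{j-1}(a)$. Along them, therefore,
\[
E_{k+1}=E_k-H_k\le E_k-E_k^m/C_1,\qquad E_0\le|Z|.
\]
Summing gives $kE_k^m\le C_1|Z|$. If $m=1$, we have $E_k\le|Z|(1-1/C_1)^k$. Neither bound depends on $a$.
\end{IEEEproof}

\subsection{Budgets for the Odd Priorities}

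\begin{definition}[Budgets]
Let $\beta:\mathbb N_0\to\mathbb N$ be nondecreasing. Along a play $z_0z_1\ldots$, each level $i\in\{1,\ldots,n\}$ has a quota $m_i$ and a budget $k_i$. Level $i$ is \emph{refilled} at time $0$ and at every time $t$ with $\pri(z_{t-1})<2i-1$. A refill at time $t$ sets $m_i=\beta(t)$ and $k_i=2\beta(t)$. If $\pri(z_{t-1})=2i-1$, then $k_i$ decreases by one at time $t$. The play \emph{fails} when a budget reaches zero.
\end{definition}

\begin{lemma}
\label{lem:budget}
Put $\beta_j=\beta(2^j-1)$. There is a supervisor such that, against every environment,
\begin{equation}
\label{eq:budget}
\Pr(\text{no failure})\ge v(z_0)-n\sum_{j\ge0}\Big(1+\frac{2^j}{\beta_j}\Big)\varepsilon(\beta_j).
\end{equation}
If $\beta$ is constant, the same supervisor ensures, for all $T$,
\begin{equation}
\label{eq:horizon}
\Pr(\text{no failure up to time }T)\ge v(z_0)-T\varepsilon(\beta).
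\end{equation}
\end{lemma}
\begin{IEEEproof}
Call level $i$ \emph{fresh} if $k_i>m_i$. Before failure, we define vectors $y_1,\ldots,y_{2n}$ from the current budgets and quotas, level by level. Let $\psi_i=f_{2i-1}(y_1,\ldots,y_{2i-2},\cdot)$. If level $i$ is fresh, let both $y_{2i-1}$ and $y_{2i}$ be the least fixed point of $\psi_i$. Otherwise, let
\[
y_{2i-1}=\psi_i^{k_i-1}(0),\qquad y_{2i}=\psi_i^{k_i}(0).
\]
In both cases $y_{2i}=f_{2i-1}(y_1,\ldots,y_{2i-1})$. By the definition of $f_{2i-1}$ as a fixed point,
\begin{equation}
\label{eq:fix}
y_{2i}=f_{2i}(y_1,\ldots,y_{2i}).
\end{equation}
For $i<n$, this says that $y_{2i}$ is the least fixed point of $\psi_{i+1}$. Hence $y_{2n}=y_{2i}$ whenever all levels after $i$ are fresh. At time $0$, we have $y_{2n}=f_0=v$.

Let $J_t=y_{2n}(z_t)$ before failure, and let $J_t=0$ from failure on. At a state $z_t$ of priority $p$, the supervisor plays optimally in the matrix game that defines $\Pre(y_p)(z_t)$. By (\ref{eq:fix}) for $i=n$, the conditional expectation of $y_p(z_{t+1})$ is at least $J_t$.

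Let $p\in\{2i-1,2i\}$, and let primes denote the vectors at time $t+1$. The levels before $i$ do not change, so neither does $\psi_i$. If the play fails in this step, then $p=2i-1$ and $k_i=1$, so $y_p=0$. Otherwise the levels after $i$ become fresh, so $y'_{2n}=y'_{2i}$. The definitions give $y'_{2i}=y_p$, with one exception: $p=2i-1$ and $k_i$ drops from $m_i+1$ to $m_i$. Call this step a \emph{switch}. At a switch, Lemma \ref{lem:rate} gives $y'_{2i}\ge y_p-\varepsilon(m_i)$.

Let $\Lambda_T$ be the sum of the numbers $\varepsilon(m_i)$ over the switches up to time $T$. We have shown that $J_T+\Lambda_T$ is a submartingale. Thus
\[
\Pr(\text{no failure up to }T)\ge\mathbb E[J_T]\ge v(z_0)-\mathbb E[\Lambda_T].
\]
There is at most one switch per step, which gives (\ref{eq:horizon}).

For (\ref{eq:budget}), charge each switch to the preceding refill of its level. A refill at time $t$ is charged at most once, and only after at least $\beta(t)$ steps without another refill of that level. So each level has at most $1+2^j/\beta_j$ charged refills with $2^j\le t+1<2^{j+1}$. Each of them costs at most $\varepsilon(\beta_j)$. Summing and letting $T\to\infty$ gives (\ref{eq:budget}).
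\end{IEEEproof}

\subsection{From Budgets to Counters}

Consider the graph on $X\times\Theta$ whose edges are the joint transitions of the two automata on a common letter. An edge has the priority of its source. Let $M=|X\times\Theta|$. Let $\rho_i(x,\theta)\in\{1,\ldots,M\}$ be the number of vertices reachable from $(x,\theta)$, including itself, along edges of priority at least $2i$. For a fixed word and a fixed run, we write $\rho_i(t)=\rho_i(x_t,\theta_t)$.

\begin{lemma}
\label{lem:pump}
Let $t<t'$, and suppose that all priorities in $[t,t')$ are at least $2i$. Then $\rho_i(t')\le\rho_i(t)$. The inequality is strict if one of these priorities is $2i$ and $t'$ is a visit.
\end{lemma}
\begin{IEEEproof}
The reachable set at $t'$ is contained in that at $t$. If the two sets are equal, the segment from $t$ to $t'$ extends to a closed walk with priorities at least $2i$. Under the additional hypotheses, repeating this walk forever gives a word with least recurring priority $2i$ and a run with infinitely many visits. This contradicts 1) of Proposition \ref{prop:pit}.
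\end{IEEEproof}

\begin{lemma}
\label{lem:transfer}
Let $d=n$ and $b\ge2M\beta$. If a play has not failed up to time $T$, then no run of $B$ has overflowed by time $T$.
\end{lemma}
\begin{IEEEproof}
Fix a run. For $t\le T$, let $\kappa(t)$ have the digits
\[
\kappa_i(t)=M\,(k_i(t)-1)+\rho_i(t)-1 .
\]
Since $1\le k_i(t)\le2\beta(t)$, we have $\kappa(t)\in D_t$. Let $t<t'\le T$, where $t'$ is a visit, and let $p\in\{2i-1,2i\}$ be the least priority in $[t,t')$. For $j<i$, the budget $k_j$ is unchanged and $\rho_j$ does not increase. If $p=2i-1$, then $k_i$ decreases. If $p=2i$, then $k_i$ is unchanged and $\rho_i$ decreases by Lemma \ref{lem:pump}. In both cases $\kappa(t')<\kappa(t)$, so Lemma \ref{lem:dom} applies.
\end{IEEEproof}

We now prove the main theorem. For a nondecreasing function $g:\mathbb N_0\to\mathbb N$, consider the conditions
\begin{align}
\liminf_{t\to\infty}\ g(t)/\log t&>0,\label{eq:log}\\
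\liminf_{t\to\infty}\ \log g(t)/\log t&\ge1.\label{eq:lin}
\end{align}

\begin{theorem}[Completeness]
\label{thm:complete}
Given a finite game $G$ and a cBA $B$ with $n$ states, we have
\[
\lim_{K\to\infty}\Val(\LL_{d,Kg}(B))=\Val(\LL(B))
\]
in each of the following cases.
\begin{enumerate}
\item $G$ is concurrent, $d=n$, and $g$ satisfies (\ref{eq:lin}).
\item $G$ is turn-based, $d=n$, and $g$ satisfies (\ref{eq:log}).
\item $G$ is an SDES, $d=2$, and $g$ satisfies (\ref{eq:log}).
\end{enumerate}
The error is at most $CK^{-c}$ in case 1), and at most $Ce^{-cK}$ in cases 2) and 3).
\end{theorem}
\begin{IEEEproof}
By Proposition \ref{prop:sound}, only a lower bound is needed, and we may assume that $K$ is large. For 1) and 2), put $\beta(t)=\lfloor Kg(t)/(2M)\rfloor\ge Kg(t)/(4M)$. By Lemmas \ref{lem:budget} and \ref{lem:transfer}, the error is at most the term subtracted in (\ref{eq:budget}).

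1) Let $\varepsilon(k)=Ck^{-c}$, and choose $\alpha<1$ with $\alpha(1+c)>1$. By (\ref{eq:lin}), $\beta_j\ge c_1K2^{\alpha j}$ for some $c_1>0$. The $j$-th term of the sum is $O(K^{-c}2^{(1-\alpha-\alpha c)j})$, so the sum is $O(K^{-c})$.

2) Let $\varepsilon(k)=Ce^{-ck}$. By (\ref{eq:log}), $\beta_j\ge c_1K(j+1)$ for some $c_1>0$. The $j$-th term is at most $C(2e^{-cc_1K})^{j+1}$, so the sum is exponentially small in $K$.

3) Fix a memoryless optimal supervisor of the product. It induces a finite Markov chain, and $v(z_0)$ is the probability of entering a recurrent class whose least priority is even. Let $k=\lfloor K/2\rfloor$. Consider the event that $z_k$ lies in such a class, with least priority $2i$ say, and that
\[
h(t):=\min\{j\ge0\mid\pri(z_{t+j})=2i\}<Kg(t)
\]
for all $t\ge k$. The time to enter a recurrent class and the hitting times within a class have exponential tails. So this event has probability at least
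\[
v(z_0)-Ce^{-ck}-C\sum_{t\ge0}e^{-cKg(t)}.
\]
By (\ref{eq:log}), $g(t)\ge c_1\log(t+2)$ for some $c_1>0$, so both subtracted terms are exponentially small in $K$.

On this event, fix a run. Put $\kappa(t)=(M+k-t,0)$ for $t<k$, and $\kappa(t)=(\rho_i(t),h(t))$ for $t\ge k$. For large $K$, these vectors lie in $D_t$. Let $t<t'$, where $t'$ is a visit. If $t<k$, the first digit decreases from $t$ to $t'$. If $t\ge k$ and the priority $2i$ occurs in $[t,t')$, it decreases by Lemma \ref{lem:pump}. Otherwise it does not increase, and $h$ decreases. By Lemma \ref{lem:dom}, the run does not overflow.
\end{IEEEproof}

Thus, for large $K$, every nearly optimal supervisor for the safety condition is nearly optimal for the specification. The safety condition is also permissive: in the limit, it preserves the guarantee of every finite-state supervisor.

\begin{corollary}
Let $g$ satisfy (\ref{eq:log}). In a finite concurrent game, let $SV$ be a possibly randomized supervisor with a finite, deterministically updated memory. Then
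\[
\lim_{K\to\infty}\inf_\pi\Pr\nolimits_{SV,\pi}(\LL_{n,Kg}(B))=\inf_\pi\Pr\nolimits_{SV,\pi}(\LL(B)).
\]
\end{corollary}
\begin{IEEEproof}
Fixing $SV$ leaves a finite game in which only the environment moves. Apply 2) of Theorem \ref{thm:complete}.
\end{IEEEproof}

\section{Optimality of the Digits and the Base}
\label{sec:lower}

\subsection{Number of Digits}

A single digit is an ordinary counter, so it fails for $B_r$ and a fair coin. Hence two digits are optimal for SDESs. Against an adversary without randomness, one digit suffices \cite{SF,FJR}. We now show that randomness and an adversary together require $n$ digits.

\begin{theorem}
\label{thm:digits}
For every $n\ge2$, there are a cBA $B$ with $n$ states and a finite turn-based game such that $\Val(\LL(B))=1$, but $\Val(\LL_{d,b}(B))=0$ for every $d<n$ and every base $b$.
\end{theorem}
\begin{IEEEproof}
The supervisor has no choices. In each step, the environment chooses an index $i\in\{0,\ldots,n-2\}$, and a fair coin selects the next letter from $(i,+)$ and $(i,-)$. The initial letter is $(0,-)$. Let $X=\{0,\ldots,n-1\}$, $x^I=n-1$, $\Acc=\{0\}$, and
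\begin{align*}
\delta(x,(i,+))&=\{0,\ldots,\max(x,i)\},\\
\delta(x,(i,-))&=\begin{cases}\{0,\ldots,x\}&\text{if }x>i,\\ \emptyset&\text{if }x\le i.\end{cases}
\end{align*}

Let $i$ be the largest index chosen infinitely often. Almost surely, $(i,-)$ occurs infinitely often. After the last larger index, a run in $\{0,\ldots,i\}$ stays in this set and ends by the next $(i,-)$. So no run has infinitely many visits, and $\Val(\LL(B))=1$.

Pad the counters with leading zeros to $n$ digits. The \emph{$i$-prefix} of a counter is obtained by deleting its last $i$ digits. Consider the following statements about a run that is currently in state $i$. In both, the environment's procedure must stop almost surely.
\begin{itemize}
\item $\mathsf A_i$, for $0\le i\le n-2$: using indices at most $i$, the environment can obtain, with probability at least $1/2$, an overflow or an extension of the run that ends in state $i$ and has a smaller $i$-prefix.
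\item $\mathsf B_i$, for $1\le i\le n-1$: using indices less than $i$, it can obtain, with probability one, an overflow or an extension that ends in a state at most $i$ and has a smaller $i$-prefix.
\end{itemize}

For $\mathsf A_0$, choose the index $0$. On $(0,+)$, the run stays in $0$ and makes a visit. For $1\le i\le n-2$, the statement $\mathsf B_i$ implies $\mathsf A_i$: apply $\mathsf B_i$, choose the index $i$, and on $(i,+)$ move the extension to state $i$.

We show that $\mathsf A_i$ implies $\mathsf B_{i+1}$. Let a run in state $i+1$ have the $i$-prefix $(\kappa,m)$, where $\kappa$ is its $(i+1)$-prefix. The extension that stays in $i+1$ survives all indices at most $i$ and keeps its counter. A \emph{trial} chooses the index $0$ once, lets a copy of this extension branch off to state $i$, and then applies $\mathsf A_i$ to the copy $m+1$ times, stopping at the first unsuccessful application. A trial succeeds with conditional probability at least $2^{-m-1}$. Unless there is an overflow, the $i$-prefix has then decreased $m+1$ times from a value at most $(\kappa,m)$. So the $(i+1)$-prefix is less than $\kappa$. Repeating trials until one succeeds proves $\mathsf B_{i+1}$.

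Finally, apply $\mathsf B_{n-1}$ to the run that stays in $n-1$ on the initial letter. Its $(n-1)$-prefix is the leading digit $0$, which cannot decrease. So the environment forces an overflow almost surely.
\end{IEEEproof}

The proof uses only that counters never increase and that they decrease at visits. It therefore rules out every counting scheme with values in an ordinal at most $\omega^{n-1}$, even if the updates depend on the whole history.

\subsection{Growth of the Base}

\begin{theorem}
\label{thm:growth}
Let $g:\mathbb N_0\to\mathbb N$ be nondecreasing. If (\ref{eq:log}) fails, there is a finite SDES such that
\[
\Val(\LL(B_r))=1,\quad \Val(\LL_{2,Kg}(B_r))=0\ \text{ for all }K.
\]
If (\ref{eq:lin}) fails, there is a finite concurrent game with the same property.
\end{theorem}
\begin{IEEEproof}
Fix $K$. Up to time $T$, a counter takes at most $l_T=K^2g(0)g(T)$ values, since its first digit never increases. Split the first $T$ letters into $N_T=\lfloor T/l_T\rfloor$ blocks of length $l_T$ and a remainder. In a word of $\LL_{2,Kg}(B_r)$, every block contains $r$.

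Suppose that (\ref{eq:log}) fails. Let $r$ be false initially and be decided by a fair coin afterwards. Then $\mathbf{GF}r$ holds almost surely. The safety condition has probability at most $(1-2^{-l_T})^{N_T}$ for every $T$. This tends to zero along a sequence with $g(T)=o(\log T)$.

Suppose that (\ref{eq:lin}) fails. Choose $m\ge3$ such that $g(T)\le T^{1-2/m}$ for infinitely many $T$. We use a repeated version of a guessing game from \cite{HIM}. The supervisor chooses $i$ and the environment chooses $j$, both from $\{1,\ldots,m\}$. If $i=j$, the next state is labeled $r$. If $i<j$, it is unlabeled. In both cases the game continues. If $i>j$, the play enters an unlabeled trap forever. The initial state is unlabeled.

Let the supervisor choose $i$ with probability proportional to $\eta^i$, where $0<\eta\le1/2$. For every $j$, the probability of $r$ is at least $\eta^m$, and that of the trap is at most $2\eta$ times that of $r$. So the next $r$ is reached with probability at least $1-2\eta$. If $\eta$ is halved after each $r$, then $\mathbf{GF}r$ holds with probability at least $1-4\eta$. Hence $\Val(\LL(B_r))=1$.

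Now let $\lambda=T^{1/m}$, and let the environment choose $j$ with probability proportional to $\lambda^j$. If $i=1$, the probability of $r$ is at most $\lambda^{1-m}$. If $i\ge2$, it is at most $\lambda$ times that of the trap. The trap is entered at most once. Against any supervisor, the expected number of $r$'s among the first $T$ letters is thus at most
\begin{equation}
\label{eq:guess}
T\lambda^{1-m}+\lambda=2T^{1/m}.
\end{equation}
By Markov's inequality, $\Val(\LL_{2,Kg}(B_r))\le2T^{1/m}/N_T$. Along the chosen times, $N_T=\Omega(T^{2/m})$, so this bound tends to zero.
\end{IEEEproof}

\section{Two-stage Synthesis and Learning of Optimal Supervisors}
\label{sec:two}

The safety automaton of Theorem \ref{thm:complete} needs a clock. In this section, $G$ is turn-based and we use only finite automata with ordinary counters. Stage 1 finds the control patterns that preserve the value. Stage 2 selects among them so that the specification is eventually met.

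\subsection{Values from the Discounted Return}

Let $\tau$ be the first time at which some run has $K+1$ visits. For $\gamma\in(0,1)$, let
\[
V_{K,\gamma}=\sup_{SV}\inf_\pi\mathbb E_{SV,\pi}[-\gamma^{\tau-1}],\qquad\gamma^\infty=0.
\]
This is the value of a finite discounted game. Its states are the pairs $(s,F)$, where $F(x)$ is the largest number of visits of a run ending in $x$, or $-1$ if there is none. The only reward is $-1$, paid when a count first exceeds $K$. For an SDES, it is the optimal return of \cite{OUS} with $r_n=-1$, up to the conventions for reading the first label.

As $\gamma\to1$ for fixed $K$, which is the limit studied in \cite{OUS}, the quantity $1+V_{K,\gamma}$ tends to $\Val(\LL_K(B))$. As $K\to\infty$ for fixed $\gamma$, it tends to $1$. The value of the specification appears between these two regimes.

\begin{theorem}
\label{thm:discount}
Given a finite turn-based game and a cBA $B$ with $n$ states, there are $C,c>0$ such that, for all $K\ge1$ and $\gamma\in(0,1)$,
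\[
|1+V_{K,\gamma}-\Val(\LL(B))|\le CK^{2n}(1-\gamma)+\frac{Ce^{-cK^{1/n}}}{1-\gamma}.
\]
For $\gamma_K=1-K^{-\log K}$, the error therefore tends to zero faster than every power of $1/K$.
\end{theorem}
\begin{IEEEproof}
By enlarging $C$, we may assume that $K$ is large.

For the lower bound, let $\beta=\lfloor K^{1/n}/(2M)\rfloor$. A counter with $n$ digits in the constant base $2M\beta$ allows fewer than $K$ visits. By (\ref{eq:horizon}) and Lemma \ref{lem:transfer}, one supervisor ensures $\Pr(\tau>T)\ge v(z_0)-T\varepsilon(\beta)$ for all $T$. Hence
\begin{align*}
\mathbb E[1-\gamma^{\tau-1}]&=\sum_{T\ge1}(1-\gamma)\gamma^{T-1}\Pr(\tau>T)\\
&\ge v(z_0)-\varepsilon(\beta)/(1-\gamma).
\end{align*}

For the upper bound, exchange the players and increase all priorities by one. Apply Lemma \ref{lem:budget} to this game, which has $n+1$ levels, with $\beta=K$ and $T=(2K+3)^{2n}$. The environment ensures the following with probability at least $1-v(z_0)-TCe^{-cK}$: in every subinterval of $[0,T)$, the least original priority, if it is even, occurs fewer than $2K$ times.

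Suppose that, in every subinterval of $[0,T)$, the least priority occurs at most $2K+2$ times. Let $l_p$ be the largest length of a subinterval with all priorities at least $p$. Then $l_{2n+1}=0$ and $l_p+1\le(2K+3)(l_{p+1}+1)$. This gives $l_1<T$, a contradiction. So, in some subinterval, the least priority occurs at least $2K+3$ times. On the event above, this priority is odd, and 2) of Proposition \ref{prop:pit} gives $\tau\le T$. Therefore
\begin{align*}
\mathbb E[1-\gamma^{\tau-1}]&\le\Pr(\tau>T)+T(1-\gamma)\\
&\le v(z_0)+TCe^{-cK}+T(1-\gamma).
\end{align*}
Since $T=O(K^{2n})$, the theorem follows after adjusting the constants.
\end{IEEEproof}

\begin{remark}
No schedule $\gamma_K$ works for all concurrent games and all automata. Suppose that $1-\gamma_K\le K^{-1.7}$ infinitely often. By (\ref{eq:guess}) with $m=3$ and $T=\lceil K^{1.6}\rceil$, the quantity $1+V_{K,\gamma_K}$ tends to $0$ along these $K$ in a game of value $1$. Otherwise, let the supervisor choose the letters, and take the unsatisfiable formula $\mathbf{GF}r\wedge\mathbf{FG}\neg r$. Use the union of $B_r$ with a component that counts the $r$'s. Playing $r$ once every $K$ steps gives $\tau=\Omega(K^2)$, so $1+V_{K,\gamma_K}\to1$.
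\end{remark}

Let $Y_t\subseteq X$ be the set of states reached by runs at time $t$, so that $Y_{t+1}=\delta(Y_t,L(s_t))$. Let $v(s,Y)$ be the value from $s$ of the language accepted from all states of $Y$. It equals $v(s,\theta)$ whenever $Y$ and $\theta$ are reached by the same word. Put
\begin{align*}
v(s,Y,\xi)&=\min_u\sum_{s'}P(s'|s,\xi,u)\,v(s',\delta(Y,L(s))),\\
\Xi^*(s,Y)&=\{\xi\mid v(s,Y,\xi)=v(s,Y)\},\\
\Zero&=\{(s,Y)\mid v(s,Y)=0\}.
\end{align*}
Since $G$ is turn-based, $v(s,Y)=\max_\xi v(s,Y,\xi)$.

Let $Q_K(s,F,\xi,u)$ be the optimal action value of the discounted game with bound $K$ and discount factor $\gamma_K$. Let $F_Y$ be $0$ on $Y$ and $-1$ elsewhere. From an estimate $\hat Q$ of $Q_K$, define $\hat v(s,Y,\xi)=1+\min_u\hat Q(s,F_Y,\xi,u)$, $\hat v(s,Y)=\max_\xi\hat v(s,Y,\xi)$, and
\begin{equation}
\label{eq:round}
\begin{aligned}
\hat\Xi(s,Y)&=\{\xi\mid\hat v(s,Y,\xi)\ge\hat v(s,Y)-1/K\},\\
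\widehat{\Zero}&=\{(s,Y)\mid\hat v(s,Y)\le1/K\}.
\end{aligned}
\end{equation}

\begin{lemma}
\label{lem:round}
For all sufficiently large $K$, if $\|\hat Q-Q_K\|_\infty\le1/(4K)$, then $\hat\Xi=\Xi^*$ and $\widehat{\Zero}=\Zero$.
\end{lemma}
\begin{IEEEproof}
Theorem \ref{thm:discount} applies to any set of initial states, after adding one new initial state to $B$. One step after $(s,F_Y)$, the counts are $0$ or $1$ on $Y'=\delta(Y,L(s))$. So the discounted value at the next state $s'$ lies between the values at $(s',F_{Y'})$ for the bounds $K-1$ and $K$. Both are $v(s',Y')-1+o(1/K)$. Also $1-\gamma_K=o(1/K)$. Hence $|\hat v(s,Y,\xi)-v(s,Y,\xi)|\le1/(2K)$ for large $K$. The claim follows as soon as $2/K$ is less than every positive difference between the finitely many numbers $v(s,Y,\xi)$ and $0$.
\end{IEEEproof}

\subsection{The Prediction Game}

Known reductions from stochastic to non-stochastic games operate on an arena that already carries a parity or Rabin condition \cite{CJH03,BMMSS}. Assuming fairness of the transitions of $G$ alone is inadequate for LTL \cite{ADR}. The following game needs no priorities. It is related to the gadgets of \cite{CJH03} and to the Banach--Mazur view of randomness in \cite{ACV}.

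\begin{definition}[Prediction game]
Let $\ell\in\mathbb N$. A position consists of a pair $(s,Y)$ and numbers $h_1,\ldots,h_{n+1}\in\{0,\ldots,\ell-1\}$, initially zero. A round has the following steps.
\begin{enumerate}
\item The supervisor chooses $\xi\in\Xi^*(s,Y)$, and the opponent chooses $u\in U(s)$.
\item The supervisor chooses a \emph{channel} $i\in\{1,\ldots,n+1\}$ and a \emph{prediction} $\hat s$ with $P(\hat s|s,\xi,u)>0$.
\item The opponent chooses the next state $s'$ with $P(s'|s,\xi,u)>0$, and $Y$ is updated. If $s'\ne\hat s$, then $h_i$ is reset to zero. Otherwise $h_i$ increases by one modulo $\ell$, and channel $i$ \emph{ticks} if $h_i$ wraps around.
\end{enumerate}
A play is \emph{lucky} if the least channel used infinitely often ticks infinitely often. The supervisor wins if the play reaches $\Zero$, is not lucky, or produces a word of $\LL(B)$.
\end{definition}

A deterministic strategy in this game defines a supervisor of $G$, which computes its channels and predictions internally from the observed moves.

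\begin{lemma}
\label{lem:predsound}
For every $\ell$, every deterministic winning strategy of the prediction game is an optimal supervisor for $\LL(B)$ in $G$.
\end{lemma}
\begin{IEEEproof}
Fix an environment in $G$. Each prediction is correct with conditional probability at least $p_{\min}$, the least positive transition probability. Split the predictions on one channel into consecutive groups of $\ell$. If the channel is used only finitely often, pad the sequence with correct predictions. Given the earlier groups, each group is entirely correct with probability at least $p_{\min}^\ell$. Thus, almost surely, every channel used infinitely often ticks infinitely often, and the play is lucky. Hence
\[
\Pr(\LL(B))\ge\Pr(\Zero\text{ is never reached}).
\]
Only patterns in $\Xi^*$ are used. So $v(s_t,Y_t)$, stopped on reaching $\Zero$, is a submartingale with values in $[0,1]$. Its initial value $\Val(\LL(B))$ is therefore at most the probability of not reaching $\Zero$ by time $t$. Let $t\to\infty$.
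\end{IEEEproof}

For the converse, we add the component $Y$ to the product game. From now on, $Z$ denotes the reachable part of $S\times2^X\times\Theta$.

\begin{lemma}
\label{lem:predcomplete}
If $\ell>|Z|$, the supervisor wins the prediction game with a deterministic strategy whose control pattern depends only on $z\in Z$, and whose channel and prediction depend only on $(z,u)$.
\end{lemma}
\begin{IEEEproof}
Fix a deterministic memoryless supervisor that is optimal from every state of $Z$. It uses only patterns in $\Xi^*$. What remains is a Markov decision process with the choices $(z,u)$. An \emph{end component} is a set of states with a nonempty set of choices at each of them, such that these choices stay in the set and make it strongly connected. If the least priority of an end component is odd, the environment wins almost surely inside it. By optimality, such a component is contained in $\Zero$.

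For $i=1,\ldots,n+1$, let
\[
Z_i=\{z\notin\Zero\mid\pri(z)\ge2i-1\},
\]
so that $Z_{n+1}=\emptyset$. Call a choice \emph{$i$-internal} if it belongs to an end component contained in $Z_i$. Partition $Z_i$ into \emph{blocks}: the maximal end components contained in $Z_i$, and the remaining single states.

We construct an \emph{$i$-rank} $Z\to\{0,\ldots,|Z|\}$ that is constant on each block, such that every choice at a state of $Z_i$ is $i$-internal or has a successor of smaller rank. Give rank $0$ to the states outside $Z_i$. As long as unranked blocks remain, we claim that, in one of them, every non-internal choice has a ranked successor. This block receives the next rank. If the claim failed, we could select in each unranked block a non-internal choice whose successors are all unranked. Together with the internal choices of these blocks, the selected choices give every unranked state a choice and never leave the unranked states. A bottom strongly connected component of the resulting graph is an end component in $Z_i$. It contains a whole block, and hence a selected choice. That choice is then $i$-internal, a contradiction.

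At $(z,u)$, the supervisor uses the least channel $i$ for which $(z,u)$ is not $i$-internal. If $z\in Z_i$, it predicts a successor of smaller $i$-rank. Otherwise it predicts any successor.

Consider a lucky play that avoids $\Zero$, and let $i$ be the least channel used infinitely often. Discard a prefix that contains all uses of smaller channels. A step on a larger channel is $i$-internal, so it preserves the $i$-rank. A correct prediction on channel $i$ at a state of $Z_i$ lowers this rank. Since $\ell>|Z|$, the play cannot remain in $Z_i$ during $\ell$ consecutive correct predictions on channel $i$. As this channel ticks infinitely often, the play is outside $Z_i$ infinitely often.

For $i=1$, this contradicts the avoidance of $\Zero$. So $i>1$, and priorities at most $2i-2$ occur infinitely often. On the other hand, every choice after the discarded prefix is $(i-1)$-internal. Its state has priority at least $2i-3$. Equality would give an end component outside $\Zero$ whose least priority is odd. Thus the least recurring priority is $2i-2$, and the word is in $\LL(B)$.
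\end{IEEEproof}

\subsection{Exact Synthesis and Learning}

The winning condition of the prediction game is recognized by a cBA $B'$ with $n(3n+4)$ states. It reads the label, the channel, the tick, and whether the position is in $\Zero$. A run of $B'$ simulates a run of $B$ and ends when $\Zero$ is reached. At some time it guesses a channel $i$, and from then on it also ends if a smaller channel is used. After the guess, it cycles through three phases: it waits for a tick of channel $i$, waits for a visit of $B$, and passes through a marked state. Such a run with infinitely many visits exists exactly when the play avoids $\Zero$, is lucky, and violates $\LL(B)$. Algorithm \ref{alg} applies ordinary bounded synthesis to $B'$.

\begin{algorithm}
\caption{Two-stage bounded synthesis.}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE A turn-based game $G$, a cBA $B$, and $K\ge2$.
\STATE Compute $\hat Q$ within $1/(4K)$ of $Q_K$.
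\STATE Compute $\hat\Xi$ and $\widehat{\Zero}$ by (\ref{eq:round}).
\STATE Form the prediction game with $\hat\Xi$, $\widehat{\Zero}$, and $\ell=\lceil\log K\rceil$.
\STATE Solve it for the safety condition $\LL_K(B')$, using the subset construction with counters.
\STATE Return a deterministic finite-state winning strategy if there is one.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:exact}
Given a finite turn-based game and a cBA $B$, there is $K_0$ such that, for every $K\ge K_0$, Algorithm \ref{alg} returns a deterministic finite-state supervisor $SV$ with
\[
\inf_\pi\Pr\nolimits_{SV,\pi}(\LL(B))=\Val(\LL(B)).
\]
Moreover, every deterministic winning strategy of the safety game in Line 4 is optimal.
\end{theorem}
\begin{IEEEproof}
For large $K$, Lemma \ref{lem:round} shows that Line 2 finds $\Xi^*$ and $\Zero$. Also $\ell>|Z|$, so the strategy of Lemma \ref{lem:predcomplete} wins the prediction game. The product of its plays with $B'$ is a graph with at most $|Z|\,\ell^{n+1}n(3n+4)$ vertices. No reachable cycle contains a marked state, since the opponent could repeat it forever. So the number of vertices bounds the number of visits of every run of $B'$. This number is $O((\log K)^{n+1})$, and hence at most $K$ for large $K$. Thus the supervisor wins the safety game, which is finite. Since $\LL_K(B')\subseteq\LL(B')$, every deterministic winning strategy is optimal by Lemma \ref{lem:predsound}.
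\end{IEEEproof}

\begin{corollary}
Suppose that $P$ is unknown and that a simulator provides infinitely many independent samples of the successor of every $(s,\xi,u)$. Fix $K\ge K_0$. Perform Line 1 by Q-learning, with step sizes satisfying $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$ for each entry. In Line 3, use the successors observed so far. Then, almost surely, the output is an optimal supervisor after finitely many samples and remains optimal.
\end{corollary}
\begin{IEEEproof}
The counters evolve deterministically, so a sample at $(s,\xi,u)$ updates the entries $(s,F,\xi,u)$ for all $F$. Under these conditions, Q-learning converges almost surely in finite discounted turn-based games \cite{SL}. So its error is eventually at most $1/(4K)$. Almost surely, every transition of positive probability is eventually observed. From then on, Theorem \ref{thm:exact} applies.
\end{IEEEproof}

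\section{Example}
\label{sec:ex}

Consider an SDES with three states, labeled $\{r\}$, $\emptyset$, and $\{r,f\}$, the first of which is initial. At every state, the supervisor has two choices. The choice \emph{toss} leads to $\{r\}$ or $\emptyset$ with probability $1/2$ each. The choice \emph{rescue} leads to $\{r,f\}$. The specification is $\mathbf{GF}r\wedge\mathbf{FG}\neg f$. A cBA $B$ is obtained from $B_r$ by adding a marked copy of $\mathit{idle}$, which replaces $\mathit{idle}$ as the target on letters containing $f$. The largest count of a current run is then the number of rescues plus the length of the current block without $r$.

Always tossing satisfies the specification almost surely. Nevertheless, $\Val(\LL_K(B))=0$ for every $K$. A supervisor either rescues more than $K$ times, or eventually only tosses and then almost surely meets a block that is too long.

Take instead two digits and $b(t)=K\lceil\log_2(t+2)\rceil$ with $K\ge2$. If the supervisor always tosses, a run that enters $\mathit{gap}$ at time $t$ survives at least $b(t)$ visits. The probability of an overflow is thus at most $\sum_{t\ge1}(t+2)^{-K}$, which is less than $2\cdot10^{-5}$ for $K=10$.

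The example also shows why Stage 2 is needed. Suppose that no rescue has occurred and that the last $K$ labels are $\emptyset$. In the discounted game, tossing has action value at most $-\gamma_K/2$. Rescuing once and then always tossing has return at least $-2^{-K}/(1-\gamma_K)$. So, for large $K$, every greedy supervisor rescues before its counters overflow. If it is restarted after each overflow, it rescues infinitely often and violates the specification almost surely. The prediction game, in contrast, is won by always tossing and always predicting $\{r\}$ on channel $1$.

\section{Conclusion}

We showed that bounded synthesis extends to finite stochastic games without loss of value in the limit, and we determined the worst-case number of digits and growth of the base that this requires. For turn-based games, we showed that the return of \cite{OUS} recovers the optimal satisfaction probability when the discount factor is coupled to the bound. One further safety game then gives an exactly optimal supervisor for all sufficiently large bounds. The constants and the threshold $K_0$ depend on the game and the automaton, and we have not estimated them. Explicit estimates, sample complexity bounds, and an experimental comparison with methods based on parity automata remain to be obtained.

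\end{document}
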